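# Quasi-polynomial almost sure convergence of iterations of random operators in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a single run of noiseless Stochastic Gradient Descent (SGD) converges in an infinite dimensional Hilbert space when the features are independent and sparse, with a power-law spectrum. This covers the Gamma distributed example of Ghosh, Lu and Nowicki. If the features have regularity $\alpha\in(0,1)$, no moment of the error decays faster than $n^{-\alpha}$. Nevertheless, from every sufficiently regular nonzero initial state the error is almost surely $\exp(-\Theta((\ln n)^\Delta))$, where $\Delta=1/\log_2\frac{2}{1+\alpha}>1$. No nonzero initial state does better, and we characterize those that attain this rate. The number $\Delta$ is the exponent of the graph distance in long-range percolation.

## 1. Introduction

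Let $\mathbb H$ be a real Hilbert space with inner product $\langle\cdot|\cdot\rangle$ and orthonormal basis $(e_i)_{i\ge1}$. Given a step size $\gamma>0$ and independent copies $x(1),x(2),\dots$ of a random vector $x\in\mathbb H$, consider

$$\mathcal T_x\theta=\theta-\gamma\langle\theta|x\rangle x,\qquad \theta(n)=\mathcal T_{x(n)}\theta(n-1),\qquad\theta(0)=\theta. \tag{1}$$

The vector $\theta(n)$ is the error of SGD after $n$ samples in a noiseless linear regression. Regularity is measured by $\varphi_\beta(\theta)=\langle\theta|\mathcal S^{-\beta}\theta\rangle$, where $\mathcal S\theta=\mathsf E[\langle\theta|x\rangle x]$.

Berthier, Bach and Gaillard [2] proved polynomial upper and lower bounds for $\mathsf E\|\theta(n)\|^2$. In their lower bound, the features limit the rate when $\varphi_\beta(x)=\infty$ with positive probability. Ghosh, Lu and Nowicki [8] obtained polynomial upper bounds under a weaker assumption. To show that it is weaker, they used independent symmetric coordinates with $x_i^2$ Gamma distributed of shape $\lambda_i$.

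That example has a property which is not discussed in [8]. For power-law $\lambda_i$, the average $\mathsf E\varphi_\beta(x)$ is finite only for $\beta$ below some $\alpha<1$, yet almost surely $\varphi_\beta(x)<\infty$ for *every* $\beta$. The distribution is rough, while each sample is smooth. Does a single run feel the roughness, and if so, how?

We show that it does, on a scale beyond the polynomial one. Take $\lambda_i=i^{-2}$ and $\theta=e_1$. Then $\|\mathsf E\theta(n)\|$ decays exponentially and $\mathsf E\|\theta(n)\|=n^{-1/2+o(1)}$, whereas almost surely

$$-\ln\|\theta(n)\|\asymp(\ln n)^{\Delta},\qquad \Delta=\frac{\ln2}{\ln(4/3)}=2.409\ldots$$

The bounds of [2, 8], and the later last-iterate bounds of [7, 14], concern expectations, which cannot detect this rate (Theorem 4). The almost sure theorem of [8] gives no rate. It also requires bounded samples or a spectral gap, and the example has neither. Almost sure rates for general convex objectives are studied in [10]. Polynomial scaling laws for sparse features appear in [11], and for one-hot features, whose operators commute, in [6]. We know of no earlier quasi-polynomial law for (1).

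The following picture explains the exponent. Coordinate $i$ of the sample is of order one about once in $1/\lambda_i$ steps, and between two such times it stores a part of the error. Join these two times by an edge. Times at distance $t$ are then joined with probability about $\sum_i\lambda_i^2e^{-\lambda_it}\asymp t^{-1-\alpha}$, and the error loses a constant factor along each edge. In independent long-range percolation with these probabilities, the graph distance is $(\ln n)^{\Delta+o(1)}$ by a theorem of Biskup [3], sharpened to the order $(\ln n)^\Delta$ by Biskup and Lin [5].

Those theorems do not apply here, because $\theta(n)$ is a signed sum over all paths, in which terms can accumulate or cancel. We control accumulation by moments of order $p\downarrow0$, in the spirit of the fractional moment method of Aizenman and Molchanov [1]. The resulting recursion is an analogue of the longest-edge inequality of Trapman [13] and Biskup [4]. We control cancellation by bounding a polynomial from below by one of its coefficients, one variable at a time, as in Mahler [9]. The path that selects the coefficient is built with the binary hierarchy of [3, 5].

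Section 2 states the results and Section 3 collects properties of the operators. Section 4 bounds positive and negative moments of the error, and Section 5 deduces the almost sure statements. Technical proofs are postponed to Section 6.

## 2. Main results

Write $x=\sum_ix_ie_i$ and $\theta=\sum_i\theta_ie_i$. The following two assumptions are in force throughout.

**Assumption (A).** The $x_i$ are independent and centered, with variances $\lambda_1\ge\lambda_2\ge\cdots$. For some $a>1$ and $K\ge1$,

$$K^{-1}i^{-a}\le\lambda_i\le Ki^{-a},\qquad \mathsf Ex_i^4\le K\lambda_i .$$

**Assumption (B).** On $\mathbb R\setminus\{0\}$ the law of $x_i$ has a density bounded by $K\lambda_i/|z|$. An atom at $0$ is allowed.

**Example 1.** Let $x_i$ be symmetric and let $x_i^2$ be Gamma distributed of shape $\lambda_i\asymp i^{-a}$, as in [8, Example 2]. Then $\mathsf Ex_i^4=\lambda_i(1+\lambda_i)$. The density of $x_i$ is

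$$\frac{\lambda_i}{|z|}\cdot\frac{|z|^{2\lambda_i}e^{-z^2}}{\Gamma(1+\lambda_i)}\le\frac{\lambda_i}{|z|},$$

because $\Gamma(1+\lambda)\ge\int_y^\infty t^\lambda e^{-t}dt\ge y^\lambda e^{-y}$. Hence (A) and (B) hold.

**Example 2.** They also hold if $x_i$ is standard Gaussian with probability $\lambda_i\asymp i^{-a}$, and zero otherwise.

Under (A) we have $\mathcal Se_i=\lambda_ie_i$, so $\varphi_\beta(\theta)=\sum_i\lambda_i^{-\beta}\theta_i^2=:\|\theta\|_\beta^2$. We call $\theta$ *smooth* if this is finite for all $\beta$. Put

$$\alpha=1-\frac1a,\qquad s=1+\alpha,\qquad b=\frac2s,\qquad\Delta=\frac{\ln2}{\ln b}.$$

Then $s,b\in(1,2)$ and $\Delta>1$. Also $\alpha=\sup\{\beta:\mathsf E\varphi_\beta(x)<\infty\}$, which is the regularity of the features in the sense of [8].

With $\Lambda=\sum_i\lambda_i$, we fix a step size

$$0<\gamma<2/C_0,\qquad C_0=\sup_i\left(\mathsf Ex_i^4/\lambda_i+\Lambda-\lambda_i\right).$$

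This is the step size condition of [8] at $\beta=0$. In Example 1, $C_0=1+\Lambda$.

The letters $c,C$ denote positive constants that depend only on $\gamma$ and the law of $x$, and may change from line to line. The initial state enters through its tails,

$$\tau(m)=\Big(\sum_{i>m}\theta_i^2\Big)^{1/2},\qquad m\in[0,\infty).$$

**Theorem 1 (Almost sure upper bound).** *There is $c>0$ such that for every $\theta\in\mathbb H$, almost surely, for all large $n$,*

$$\|\theta(n)\|\le\exp\left(-c(\ln n)^\Delta\right)+\tau(n^c)\ln n .$$

**Theorem 2 (Almost sure lower bound).** *There is $C<\infty$ such that for every $\theta\ne0$, almost surely, for all large $n$,*

$$\|\theta(n)\|\ge\max\left\{\exp\left(-C(\ln n)^\Delta\right),\ \tau(n^C)/\ln n\right\}.$$

Since $\tau$ is monotone, the two bounds combine as follows.

**Corollary 1 (The exact order).** *Let $\theta\neq0$.*

1. *We have $-\ln\|\theta(n)\|\asymp(\ln n)^\Delta$ almost surely if and only if $\tau(m)\le\exp(-\varepsilon(\ln m)^\Delta)$ for some $\varepsilon>0$ and all large $m$. This includes every finitely supported $\theta$.*
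2. *If $-\ln\tau(m)\asymp(\ln m)^\nu$ for some $\nu>1$, then $-\ln\|\theta(n)\|\asymp(\ln n)^{\min(\nu,\Delta)}$ almost surely.*

Thus additional regularity of the initial state improves the order until $\nu=\Delta$, and no further. The choice of norm is immaterial.

**Theorem 3 (Other norms).** *If $\theta\ne0$ is smooth, then almost surely, for every real $\beta$,*

$$\frac{\ln\varphi_\beta(\theta(n))}{\ln\varphi_0(\theta(n))}\longrightarrow1 .$$

The case $\beta=-1$ is the population risk of the regression. The averages, in contrast, stay polynomial.

**Theorem 4 (Bounds for the averages).** *For every $\theta\ne0$ there is $\varepsilon>0$ such that $\mathsf P(\|\theta(n)\|\ge\varepsilon)\ge\varepsilon n^{-\alpha}$ for all $n\ge1$. In particular, no moment of positive order is $o(n^{-\alpha})$. If $\theta$ is smooth and $0<p\le1$, then $\mathsf E\|\theta(n)\|^p=O(n^{-\alpha}\ln n)$.*

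Theorem 4 is proved at the end of Section 4, and Theorems 1–3 in Section 5.

**Remark 1.** Theorem 1 uses (B) only through the moment bound (5) below. It therefore also holds for symmetric $x_i\in\{0,\pm1\}$ satisfying (A). Theorem 2 can fail for such features: if $\Lambda<1$, then $\gamma=1$ is admissible, and the event $x(1)=e_1$ has positive probability and sends $\theta=e_1$ to $0$.

**Remark 2.** The constants in Theorems 1 and 2 do not match. We do not know whether $-\ln\|\theta(n)\|/(\ln n)^\Delta$ has a deterministic asymptotic profile, as the distance has in the continuum model of [5].

## 3. Properties of the operators

Let $\Pi_N$ be the orthogonal projection onto $\mathbb H_N=\operatorname{span}(e_1,\dots,e_N)$, with $\Pi_0=0$. Put

$$T_t=\mathcal T_{x(t)},\qquad P_n=T_n\cdots T_1,\qquad T^N_t=\mathcal T_{\Pi_Nx(t)},\qquad P^N_{u,t}=T^N_t\cdots T^N_{u+1}\Pi_N,$$

where $P^N_{t,t}=\Pi_N$. For $y\in\mathbb H$ and $t\ge1$, define the truncated residual

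$$r^N_t(y)=\langle x(t)|P^N_{0,t-1}y\rangle .$$

**Property 1 (Dissipation, cf. [2, 8]).** *Let $2\rho=\gamma(2-\gamma C_0)>0$. Then for $N\ge1$,*

$$\mathsf E\|P^N_{u,t}y\|^2\le e^{-2\rho\lambda_N(t-u)}\|y\|^2, \tag{2}$$

$$\sum_{t\ge1}\mathsf E\,r^N_t(y)^2\le\|y\|^2/(2\rho). \tag{3}$$

*For every bounded stopping time $\sigma$ and every $R>0$,*

$$\mathsf P\Big(\sup_{n\ge\sigma}\|P_ny\|>R\|P_\sigma y\|\Big)\le R^{-2}. \tag{4}$$

Indeed, independence and centering give

$$\mathsf E[\langle y|x\rangle^2\|x\|^2]=\sum_iy_i^2\left(\mathsf Ex_i^4+\lambda_i(\Lambda-\lambda_i)\right)\le C_0\langle y|\mathcal Sy\rangle .$$

Hence $\mathsf E\|\mathcal T_xy\|^2\le\|y\|^2-2\rho\langle y|\mathcal Sy\rangle$. The same holds for $\mathcal T_{\Pi_Nx}$ and $y\in\mathbb H_N$. Iterating this inequality gives (2), and summing it gives (3). Finally, $\|P_ny\|^2$ is a non-negative supermartingale, and (4) is its maximal inequality.

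**Property 2 (The moments of $x$).** *Let $0<p\le2$, $\mu>0$ and $\delta=(2K)^{-1/2}$. Then*

$$\mathsf E|x_i|^p\le C\lambda_i/p, \tag{5}$$

$$\mathsf P(|x_i|\ge\delta)\ge\lambda_i/(4K), \tag{6}$$

$$\sum_{\lambda_i\le\mu}\lambda_i\le C\mu^\alpha,\qquad\sum_{\lambda_i\le\mu}\lambda_i^2\le C\mu^s. \tag{7}$$

For (5), the region $|x_i|\le1$ contributes at most $2K\lambda_i/p$ by (B), and its complement at most $\lambda_i$. Next, (B) gives $\mathsf E[x_i^2;|x_i|<\delta]\le\lambda_i/2$. By Cauchy–Schwarz, $(\lambda_i/2)^2\le K\lambda_i\,\mathsf P(|x_i|\ge\delta)$, which is (6). The sums in (7) are at most $\int_0^\infty\min(\mu,Kz^{-a})^k\,dz$, for $k=1,2$ respectively.

**Property 3 (Adding one coordinate).** *Fix $N,t\ge1$ and $y\in\mathbb H$. Define*

$$A_0=y_N,\qquad A_u=-\gamma x_N(u)\,r_u^{N-1}(y)\quad(u\ge1),$$

$$B_t=x_N(t),\qquad B_v=-\gamma x_N(v)\,\langle x(t)|P^{N-1}_{v,t-1}x(v)\rangle\quad(1\le v<t),$$

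*and $w_v=\langle e_N|P^N_{0,v-1}y\rangle$, $M_{u,v}=\langle e_N|P^N_{u,v-1}e_N\rangle$. Then*

$$P^N_{0,n}y-P^{N-1}_{0,n}y=\sum_{u=0}^nA_uP^N_{u,n}e_N, \tag{8}$$

$$w_v=\sum_{u=0}^{v-1}A_uM_{u,v},\qquad r_t^N(y)-r_t^{N-1}(y)=\sum_{v=1}^tB_vw_v. \tag{9}$$

For $z\in\mathbb H_{N-1}$ we have $T^N_uz=T^{N-1}_uz-\gamma x_N(u)\langle x(u)|z\rangle e_N$, so (8) follows by induction on $n$. Its $N$-th coordinate is the first identity in (9).

For the second identity, put $z_v=\Pi_{N-1}P^N_{0,v}y$. Then $z_v=T^{N-1}_vz_{v-1}-\gamma x_N(v)w_v\Pi_{N-1}x(v)$, so

$$z_{t-1}=P^{N-1}_{0,t-1}y-\gamma\sum_{v=1}^{t-1}x_N(v)w_vP^{N-1}_{v,t-1}x(v).$$

Substitute this into $r^N_t(y)=\langle x(t)|z_{t-1}\rangle+x_N(t)w_t$.

## 4. Bounds on convergence

We begin with positive moments. If $D_1,\dots,D_n$ are real martingale differences and $0<p\le2$, then

$$\mathsf E\Big|\sum_kD_k\Big|^p\le2\sum_k\mathsf E|D_k|^p. \tag{10}$$

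For $p\ge1$ this is the inequality of von Bahr and Esseen [12]. For $p\le1$ it follows from subadditivity.

We use two random initial vectors $y$, both independent of the sample. The first is a further copy $x(0)$ of $x$. The second equals $e_i$ with probability $\lambda_i/\Lambda$. Both satisfy $\mathsf E\|y\|^2\le C$ and $\mathsf E|y_i|^p\le C\lambda_i/p$. Taking the maximum over these two choices, define

$$\chi(p)=1+\max_y\,\sup_N\sum_{t\ge1}\mathsf E|r^N_t(y)|^p\in[1,\infty],\qquad0<p\le2 .$$

By (3), $\chi(2)<\infty$.

**Lemma 1 (Main recursion).** *For both choices of $y$, all $N,t\ge1$ and all $0<p\le2$,*

$$\mathsf E|r_t^N(y)|^p\le Cp^{-4}\chi(p)^2\,t^{-s}\ln^2(et).$$

(Proof: see Section 6.1.)

The right side stays summable in $t$ when raised to any power above $1/s$. So we can divide $p$ by almost $s$, at the price of multiplying $\ln\chi$ by about $2/s=b$.

**Proposition 1 (Moments of small order).** *There is a decreasing sequence $(p_j)_{j\ge0}$ such that*

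$$2s^{-j}\le p_j\le6s^{-j},\qquad\ln\chi(p_j)\le Cb^j .$$

*Moreover, $\chi(p)<\infty$ for all $p\in(0,2]$.*

*Proof.* Let $p_0=2$, $\varepsilon_j=\alpha2^{-j-1}$ and $p_{j+1}=p_j(1+\varepsilon_j)/s<p_j$. The bounds on $p_j$ follow from $\prod_j(1+\varepsilon_j)\le e$. Jensen's inequality and Lemma 1 give

$$\mathsf E|r^N_t(y)|^{p_{j+1}}\le Cp_j^{-4}\,\chi(p_j)^{2p_{j+1}/p_j}\,t^{-1-\varepsilon_j}\ln^2(et).$$

Since $\sum_tt^{-1-\varepsilon}\ln^2(et)\le C\varepsilon^{-3}$ for $0<\varepsilon\le1$, summing over $t$ yields

$$\ln\chi(p_{j+1})\le\frac{2p_{j+1}}{p_j}\ln\chi(p_j)+C(j+1).$$

Put $g_j=\ln\chi(p_j)/(2^jp_j)$. As $2^jp_j\asymp b^j$, we get $g_{j+1}\le g_j+C(j+1)b^{-j}$. Hence $(g_j)$ is bounded, which is the claimed estimate. The last assertion follows from $|r|^p\le|r|^{p_j}+r^2$ for $p_j\le p\le2$. ∎

**Proposition 2 (Upper bound).** *For $0<p\le1$ and $n\ge1$,*

$$\sum_i\lambda_i\,\mathsf E\|P_ne_i\|^p\le Cp^{-2}\chi(p)\,n^{-\alpha}\ln(en).$$

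*Proof.* Take the second choice of $y$. In (8), $A_u$ is independent of $P^N_{u,n}e_N$, and $\mathsf E\|P^N_{u,n}e_N\|^p\le1$ by (2). Also $x_N(u)$ is independent of $r^{N-1}_u(y)$. By subadditivity and (5),

$$\mathsf E\|P^N_{0,n}y-P^{N-1}_{0,n}y\|^p\le\sum_{u\ge0}\mathsf E|A_u|^p\le Cp^{-1}\chi(p)\lambda_N .$$

Given $\mu>0$, telescope from $L=\min(N,\#\{i:\lambda_i>\mu\})$ to $N$. By (2) and (7),

$$\mathsf E\|P^N_{0,n}y\|^p\le e^{-p\rho\mu n}+Cp^{-1}\chi(p)\mu^\alpha .$$

Choose $\mu=\ln(en)/(p\rho n)$. Since $P^N_{0,n}y\to P_ny$ almost surely as $N\to\infty$, Fatou's lemma completes the proof. ∎

We turn to negative moments, with the convention $0^{-1/4}=\infty$.

**Lemma 2 (Quadratic polynomials).** *Let $f(z)=f_0+f_1z+f_2z^2$ have real coefficients, and let $Z$ be a real random variable.*

1. *If the law of $Z$ has a density at most $h/|z|$ on $\mathbb R\setminus\{0\}$, then $\mathsf E|f(Z)|^{-1/4}\le(1+C_*h)|f_0|^{-1/4}$, where $C_*$ is an absolute constant.*
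2. *If $Z$ has a density at most $h/(1+|z|)$ on $\mathbb R$, then $\mathsf E|f(Z)|^{-1/4}\le C_h|f_1|^{-1/4}$, where $C_h$ depends only on $h$.*

(Proof: see Section 6.2.)

By (6), we can multiply each indicator of $\{|x_i(t)|\ge\delta\}$ by an independent Bernoulli variable to obtain $\eta_i(t)\in\{0,1\}$ with

$$\mathsf P(\eta_i(t)=1)=\pi_i:=\lambda_i/(4K)\le1/4 .$$

We say that $i$ is *active* at time $t$ if $\eta_i(t)=1$. Given the whole array $\eta$, the variables $x_i(t)$ are still independent. An inactive one has density at most $2K\lambda_i/|z|$ away from $0$. An active one is supported on $|z|\ge\delta$, with density at most $4K^2/|z|\le C/(1+|z|)$.

A *path* of length $n$ is a sequence of indices $\omega=(i_0,\dots,i_n)$. It is *open* if, whenever $i_t\ne i_{t-1}$, both $i_t$ and $i_{t-1}$ are active at time $t$. Its *cost* is

$$W(\omega)=\sum_{t=1}^n\big(\lambda_{i_t}+\eta_{i_t}(t)\big).$$

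**Proposition 3 (Lower bound).**

1. *For every path $\omega$ of length $n$, almost surely on the event that $\omega$ is open,*
$$\mathsf E\left[|\theta_{i_n}(n)|^{-1/4}\,\middle|\,\eta\right]\le|\theta_{i_0}|^{-1/4}e^{CW(\omega)} .$$
2. *For $n\ge1$ and $m=n^{1/(a-1)}$, we have $\mathsf E\|\theta(n)\|^{-1/4}\le C\tau(m)^{-1/4}$.*

There are countably many paths, so in part 1 the path may be chosen as a function of $\eta$.

*Proof.* (1) Condition on $\eta$ and on all sample coordinates except $x_{i_{t-1}}(t)$ and $x_{i_t}(t)$, $1\le t\le n$. Then

$$F=\theta_{i_n}(n)=\langle T_1\cdots T_ne_{i_n}|\theta\rangle$$

is a polynomial in finitely many independent variables, of degree at most two in each. Integrate $|F|^{-1/4}$ in one variable at a time. By Lemma 2, each integration replaces the current polynomial by one of its coefficients in that variable, at the price of a factor. We choose the coefficients as follows.

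- If $i_t=i_{t-1}=i$, take the constant coefficient in $x_i(t)$. The factor is at most $\exp(C(\lambda_i+\eta_i(t)))$, and $T_t$ is replaced by an operator that fixes $e_i$.
- If $i_t=i\ne k=i_{t-1}$, both variables are active, and we take the linear coefficient in each. The factor is at most $C$. The operator $T_t$ is replaced by $z\mapsto-\gamma(z_ie_k+z_ke_i)$, which sends $e_i$ to $-\gamma e_k$.

The final coefficient is $(-\gamma)^d\theta_{i_0}$, where $d$ is the number of steps of the second kind. It does not depend on the coordinates on which we conditioned. Since $d\le W(\omega)$, the bound follows.

(2) For $N>m$ let $z=\sum_{m<i\le N}\theta_ie_i$ and $F=\langle z|\theta(n)\rangle$. Apply Lemma 2(1), under the original law, to each $x_i(t)$ with $m<i\le N$ and $t\le n$. When all these variables vanish, every $T_t$ fixes $z$, and $F=\|z\|^2$. The product of the factors is at most $\exp(Cn\sum_{i>m}\lambda_i)\le C$. As $|F|\le\|z\|\,\|\theta(n)\|$, we get $\mathsf E\|\theta(n)\|^{-1/4}\le C\|z\|^{-1/4}$. Now let $N\to\infty$. ∎

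It remains to find open paths of low cost. We use the scales

$$\ell_j=\left\lceil\exp(b^j+3aj)\right\rceil .$$

**Lemma 3 (Cheap open paths).** *For every $j\ge1$, with probability at least $1-2^{-j}$ there is an open path of length $\ell_j$, with $i_0=1$ and cost at most $C2^j$.* (Proof: see Section 6.3.)

*Proof of Theorem 4.* Fix $k$ with $\theta_k\ne0$. For $i>k+n^{1/a}$, consider the event that $i$ is active at time $1$ and inactive at times $2,\dots,n$. These events are independent. Since $n\pi_i\le1/4$, they have probabilities at least $c\lambda_i$, and these sum to at least $c_kn^{-\alpha}$ for some $c_k>0$.

With probability at least $\pi_k(1-e^{-c_kn^{-\alpha}})$, one of these events occurs and $k$ is active at time $1$. The path $(k,i,\dots,i)$ is then open, with cost at most $K+1$. For such $\eta$, Proposition 3(1) and Markov's inequality give $\mathsf P(\|\theta(n)\|\ge c|\theta_k|\mid\eta)\ge1/2$. This proves the lower bound.

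If $\theta$ is smooth, then $|\theta_i|^p\le\|\theta\|_{2/p}^p\,\lambda_i$. The upper bound follows from $\|\theta(n)\|^p\le\sum_i|\theta_i|^p\|P_ne_i\|^p$ and Propositions 1 and 2. ∎

## 5. Almost sure convergence

We have $\ln\ell_j\sim b^j$, $b<2$ and $b^\Delta=2$. Hence, for large $j$ and $\ell_{j-1}\le n\le\ell_{j+1}$,

$$\ell_{j+1}\le\ell_j^2,\qquad(\ln n)^\Delta\asymp2^j,\qquad j^9\le\ln n. \tag{11}$$

*Proof of Theorem 1.* By Proposition 1 there is an integer $k$ such that $\chi(p_{j-k})\le\ell_j^{\alpha/8}$ for all $j\ge k$. For large $j$, put $p=p_{j-k}\le1$ and $m_j=\ell_j^{\alpha/(4a)}$. Split $\theta=\theta'+\theta''$, where $\theta'=\sum_{i\le m_j}\theta_ie_i$. By Proposition 2, for large $j$,

$$\mathsf E\|P_{\ell_j}\theta'\|^p\le\|\theta\|^p\,Km_j^a\cdot Cp^{-2}\chi(p)\,\ell_j^{-\alpha}\ln(e\ell_j)\le\|\theta\|^p\ell_j^{-\alpha/2}.$$

Note that $p^{-1}\ln\ell_j\ge cs^jb^j=c2^j$. By Markov's inequality, outside an event of probability at most $\ell_j^{-\alpha/4}$,

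$$\|P_{\ell_j}\theta'\|\le\|\theta\|\,\ell_j^{-\alpha/(4p)}\le\|\theta\|e^{-c2^j}.$$

Apply (4) with $R=j$ to $\theta'$ at time $\ell_j$, and to $\theta''$ at time $0$. By Borel–Cantelli, almost surely for all large $j$,

$$\sup_{n\ge\ell_j}\|\theta(n)\|\le j\|\theta\|e^{-c2^j}+j\,\tau(m_j).$$

For $\ell_j\le n<\ell_{j+1}$ we have $m_j\ge n^{\alpha/(8a)}$. The theorem follows from (11), after decreasing $c$. ∎

*Proof of Theorem 2.* We first show that, for any numbers $\varepsilon_j>0$,

$$\sum_j\mathsf P(\|\theta(\ell_j)\|\le\varepsilon_j)<\infty\quad\Longrightarrow\quad\min_{n\le\ell_j}\|\theta(n)\|>\frac{\varepsilon_j}{j}\ \text{ for all large }j,\text{ a.s.} \tag{12}$$

Let $\sigma$ be the first $n$ with $\|\theta(n)\|\le\varepsilon_j/j$, truncated at $\ell_j$. If the minimum in (12) is at most $\varepsilon_j/j$, then either $\|\theta(\ell_j)\|\le\varepsilon_j$ or $\|\theta(\ell_j)\|>j\|\theta(\sigma)\|$. The latter has probability at most $j^{-2}$ by (4), so Borel–Cantelli gives (12).

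The bound involving $\tau$ is trivial if $\theta$ has finite support. Otherwise take $\varepsilon_j=j^{-8}\tau(\ell_j^{1/(a-1)})$. By Proposition 3(2), the probabilities in (12) are at most $Cj^{-2}$. Using (11) for $\ell_{j-1}<n\le\ell_j$, we obtain $\|\theta(n)\|\ge\tau(n^{2/(a-1)})/\ln n$ for all large $n$.

For the other bound, assume first that $\theta_1\ne0$. By Lemma 3 and Proposition 3(1), with probability at least $1-2^{-j}$,

$$\mathsf E\left[\|\theta(\ell_j)\|^{-1/4}\,\middle|\,\eta\right]\le|\theta_1|^{-1/4}e^{C_12^j},$$

where $C_1$ does not depend on $\theta$ or $j$. Take $\varepsilon_j=|\theta_1|\exp(-4(C_1+1)2^j)$. The probabilities in (12) are then at most $2^{-j}+e^{-2^j}$. By (11), almost surely $\|\theta(n)\|\ge\exp(-C(\ln n)^\Delta)$ for all large $n$, with $C$ independent of $\theta$.

If $\theta_1=0$, choose $k$ with $\theta_k\ne0$. Almost surely, $k$ and $1$ are both active at some time $t$. The path $(k,\dots,k,1)$ of length $t$ is then open, so $\theta_1(t)\ne0$ almost surely, by Proposition 3(1). For each fixed $t$, apply the Markov property and the previous case on the event $\{\theta_1(t)\ne0\}$. ∎

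*Proof of Theorem 3.* For smooth $\theta$, the tail $\tau$ decays faster than every power. By Theorem 1 so does $\|\theta(n)\|$, and by Theorem 2 it never vanishes.

Fix $\kappa>0$ and put $p=\min(1,\alpha/\kappa)$. By (5),

$$\mathsf E\|x\|_\kappa^p\le\sum_i\lambda_i^{-p\kappa/2}\,\mathsf E|x_i|^p\le Cp^{-1}\sum_i\lambda_i^{1-p\kappa/2}<\infty .$$

Hence, almost surely, all $\|x(t)\|_\kappa$ are finite and $\|x(t)\|_\kappa\le t^{2/p}$ for large $t$. The increments

$$\|\theta(t)-\theta(t-1)\|_\kappa\le\gamma\lambda_1^{\kappa/2}\|\theta(t-1)\|\,\|x(t)\|_\kappa^2$$

are therefore summable, and $\sup_n\varphi_\kappa(\theta(n))<\infty$.

For $0<\beta<\kappa$, Hölder's inequality gives

$$\lambda_1^{-\beta}\varphi_0\le\varphi_\beta\le\varphi_0^{1-\beta/\kappa}\varphi_\kappa^{\beta/\kappa},\qquad\varphi_0^{1+\beta/\kappa}\varphi_\kappa^{-\beta/\kappa}\le\varphi_{-\beta}\le\lambda_1^\beta\varphi_0 .$$

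Evaluate at $\theta(n)$ and take logarithms. Let $n\to\infty$, and then let $\kappa\to\infty$ through the integers. ∎

## 6. Proofs of Technical Lemmata

### 6.1. Proof of Lemma 1

Assume $\chi(p)<\infty$ and use the notation of Property 3. Let $\mathcal G_N$ be generated by $y$ and by all $x_i(u)$ with $i\le N$, $u\ge1$.

The variables $r^{N-1}_u(y)$ and $\langle x(t)|P^{N-1}_{v,t-1}x(v)\rangle$ are $\mathcal G_{N-1}$-measurable, hence independent of the $N$-th coordinates of the sample. The second has the law of $r^{N-1}_{t-v}(x(0))$. By (5),

$$\sum_{u\ge0}\mathsf E|A_u|^p\le Cp^{-1}\chi(p)\lambda_N,\qquad\sum_{v=1}^t\mathsf E|B_v|^p\le Cp^{-1}\chi(p)\lambda_N. \tag{13}$$

We now apply (10) three times. All terms are square integrable, by (2) and the independence noted below.

*The sum over $u$.* For $1\le u<v$, the term $A_uM_{u,v}$ is the centered variable $x_N(u)$ times a variable measurable with respect to $\mathcal G_{N-1}\vee\sigma(x_N(u+1),\dots,x_N(v-1))$. So these terms are martingale differences in the order $u=v-1,\dots,1$.

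Moreover, for $0\le u<v$, $A_u$ depends only on $y,x(1),\dots,x(u)$, while $M_{u,v}$ depends only on $x(u+1),\dots,x(v-1)$. They are therefore independent, and $\mathsf E|M_{u,v}|^p\le1$ by (2). Separating the term $u=0$ in (9), we get

$$\mathsf E|w_v|^p\le4\sum_{u\ge0}\mathsf E|A_u|^p\le Cp^{-1}\chi(p)\lambda_N .$$

*The sum over $v$.* The term $B_vw_v$ is $x_N(v)$ times a variable measurable with respect to $\mathcal G_{N-1}\vee\sigma(x_N(1),\dots,x_N(v-1))$. So these terms are martingale differences in the order $v=1,\dots,t$.

Also $w_v$ depends only on $y,x(1),\dots,x(v-1)$, and $B_v$ only on $x(v),\dots,x(t)$, so the two are independent. By (9) and (13),

$$\mathsf E|r^N_t(y)-r^{N-1}_t(y)|^p\le Cp^{-2}\chi(p)^2\lambda_N^2. \tag{14}$$

*The sum over $N$.* The previous step also shows that $\mathsf E[r^N_t(y)-r^{N-1}_t(y)\mid\mathcal G_{N-1}]=0$. Thus $r^N_t(y)$ is a martingale in $N$.

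Given $\mu>0$, let $L=\min(N,\#\{i:\lambda_i>\mu\})$. If $L=0$, then $r^L_t(y)=0$. Otherwise (2) gives

$$\mathsf E\,r^L_t(y)^2\le\lambda_1e^{-2\rho\lambda_L(t-1)}\,\mathsf E\|y\|^2\le Ce^{-2\rho\mu t}.$$

Jensen's inequality, (10), (14) and (7) now yield

$$\mathsf E|r^N_t(y)|^p\le Ce^{-p\rho\mu t}+Cp^{-2}\chi(p)^2\mu^s .$$

Take $\mu=2\ln(et)/(p\rho t)$ and use $s<2$. ∎

### 6.2. Proof of Lemma 2

For $\zeta\in\mathbb C$ we have $|1-\zeta Z|\ge\big|1-|\zeta Z|\big|$, and the right side is at least $1$ unless $0<|\zeta Z|<2$. The measure $dz/|z|$ is invariant under scaling. So, under the hypothesis of part 1,

$$\mathsf E|1-\zeta Z|^{-1/2}\le1+2h\int_0^2\left(|1-r|^{-1/2}-1\right)\frac{dr}r=:1+C_*h, \tag{15}$$

and the integral is finite. If $f_0\ne0$, write $f(z)=f_0(1-\zeta_1z)(1-\zeta_2z)$ with complex $\zeta_1,\zeta_2$, possibly zero. Cauchy–Schwarz and (15) prove part 1.

Under the hypothesis of part 2, the density is bounded by $h$ and (15) still holds. Hence, for every $\zeta\in\mathbb C$,

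$$\mathsf E|Z-\zeta|^{-1/2}\le\min\left\{1+4h,\ (1+C_*h)|\zeta|^{-1/2}\right\}.$$

Assume $f_1\ne0$. If $f_2=0$, then $f=f_1(z-\zeta)$ and the first bound suffices. Otherwise write $f=f_2(z-\zeta_1)(z-\zeta_2)$ with $|\zeta_1|\ge|\zeta_2|$, so that $|f_1|\le2|f_2\zeta_1|$. Apply Cauchy–Schwarz, with the second bound for $\zeta_1$ and the first for $\zeta_2$. ∎

### 6.3. Proof of Lemma 3

*Independent levels.* The statement concerns only the law of $\eta$. We may therefore write $\eta_1(t)=\max_{k\ge1}\xi_k(t)$, where the $\xi_k(t)$ are Bernoulli variables, independent of each other and of the remaining $\eta_i(t)$, with

$$\mathsf P(\xi_k(t)=1)=1-(1-\pi_1)^{2^{-k}}\ge2^{-k}\pi_1 .$$

Let $J_k=\{i:\ell_k^{1/a}<i\le2\ell_k^{1/a}\}$. These sets are disjoint and do not contain $1$. They satisfy $|J_k|\ge c\ell_k^{1/a}$, and $c/\ell_k\le\pi_i\le1/(4\ell_k)$ for $i\in J_k$.

The variables of *level $k$* are the $\xi_k(t)$ and the $\eta_i(t)$ with $i\in J_k$. Different levels are independent.

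*Bridges.* Let $I$ be an interval of integer times with $\ell_{k-1}<|I|\le\ell_k$. Let $I^-$ and $I^+$ consist of its first and its last $\lfloor\ell_{k-1}/2\rfloor$ times. A *bridge* for $I$ is a triple $(u,v,i)\in I^-\times I^+\times J_k$ such that $\xi_k(u)=\xi_k(v)=1$ and the times in $I$ at which $i$ is active are exactly $u$ and $v$.

Put $q=2^{-k}\pi_1\lfloor\ell_{k-1}/2\rfloor$. By Chernoff's bound, outside an event of probability at most $2e^{-q/8}$, each of $I^\pm$ contains at least $q/2$ times with $\xi_k(t)=1$. Given such $\xi_k$, the indices $i\in J_k$ provide bridges independently, each with probability at least

$$(q/2)^2\pi_i^2(1-\pi_i)^{\ell_k}\ge cq^2\ell_k^{-2}.$$

Since $s=2-1/a$, the probability that $I$ has no bridge is at most $2e^{-q/8}+\exp(-cq^2\ell_k^{-s})$.

The identities $sb=2$ and $a(2-s)=1$ give $\ell_{k-1}^2\ell_k^{-s}\ge ce^{3k}$. As $e^3/4>5$, both $q$ and $q^2\ell_k^{-s}$ are at least $c5^k$, whereas $\ln\ell_k=O(2^k)$. So there is $k_0\ge1$ such that

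$$\mathsf P(I\text{ has no bridge})\le\ell_k^{-2}\qquad\text{for }k>k_0. \tag{16}$$

*The hierarchy.* For $j\le k_0$ the constant path proves the lemma. For $j>k_0$, start with the interval $\{1,\dots,\ell_j\}$ and go through the levels $k=j,j-1,\dots,k_0+1$. Level $k$ receives at most $2^{j-k}$ disjoint intervals of length at most $\ell_k$, which are determined by the higher levels. It treats each interval $I$ as follows.

- If $|I|\le\ell_{k-1}$, pass $I$ to the next level.
- If $|I|>\ell_{k-1}$ and $I$ has a bridge, select the lexicographically first one, $(u,v,i)$. Pass on the two parts of $I\setminus[u,v]$, each of length at most $\ell_{k-1}$.
- Otherwise, declare $I$ *failed* and do not pass it on.

The intervals $[u,v]$ of the selected bridges are disjoint, and there are at most $2^j$ of them. For each selected bridge set $i_t=i$ for $u\le t<v$. Set $i_t=1$ at all other times, including $t=0$. This path changes index only at endpoints of bridges, where both indices involved are active. It is therefore open.

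*The cost.* Each selected interval $[u,v]$ contributes at most $K+\lambda_1+2$ to the cost. Every other time contributes at most $1+\lambda_1$. If $F_k$ is the number of intervals that fail at level $k$, then

$$W\le C2^j+(1+\lambda_1)\Big(2^j\ell_{k_0}+\sum_{k_0<k\le j}\ell_kF_k\Big).$$

Given the higher levels, $F_k$ is a sum of at most $2^{j-k}$ independent indicators, each of mean at most $\ell_k^{-2}$ by (16). So the conditional mean and the conditional variance of $\ell_kF_k$ are both at most $2^{j-k}$.

The conditional means sum to at most $2^j$. The conditionally centered terms are martingale differences, of total variance at most $2^j$. By Chebyshev's inequality,

$$\mathsf P\Big(\sum_{k_0<k\le j}\ell_kF_k>2^{j+1}\Big)\le2^{-j}.$$

Outside this event, $W\le C2^j$. ∎

## References

[1] M. Aizenman, S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Comm. Math. Phys. 157 (1993) 245–278.

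[2] R. Berthier, F. Bach, P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, NeurIPS (2020), arXiv:2006.08212.

[3] M. Biskup, On the scaling of the chemical distance in long-range percolation models, Ann. Probab. 32 (2004) 2938–2977.

[4] M. Biskup, Graph diameter in long-range percolation, Random Structures Algorithms 39 (2011) 210–227.

[5] M. Biskup, J. Lin, Sharp asymptotic for the chemical distance in long-range percolation, Random Structures Algorithms 55 (2019) 560–583.

[6] N. Colomban, F. Bach, F. Schaipp, Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features, arXiv:2610.16518 (2026).

[7] M. Dereziński, X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593 (2026).

[8] S. Ghosh, Y. Lu, T. Nowicki, Polynomial convergence of iterations of certain random operators in Hilbert space, arXiv:2202.02266 (2022).

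[9] K. Mahler, On some inequalities for polynomials in several variables, J. London Math. Soc. 37 (1962) 341–344.

[10] W. Ou, A. Paudice, X. Wang, Nearly tight almost sure convergence rates for the last iterate of SGD, arXiv:2611.24151 (2026).

[11] J. Sous, M. Winer, Asymmetric scaling laws from sparse features, arXiv:2605.23591 (2026).

[12] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.

[13] P. Trapman, The growth of the infinite long-range percolation cluster, Ann. Probab. 38 (2010) 1583–1608.

[14] A. Varre, L. Pillaud-Vivien, N. Flammarion, Last iterate convergence of SGD for least-squares in the interpolation regime, NeurIPS (2021).
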